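# Out-of-Distribution Coverage of Learned Wasserstein Balls Based on a Single Witness Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Han's out-of-distribution coverage theorem for Wasserstein-metric meta-distribution support learning (MDSL), with the same hypotheses and constants. Before any data are drawn, we fix finitely many balls that have the required coverage by definition. A count then produces one source distribution that forces the enlarged learned ball to contain one of them. The proof needs no surrogate loss, no uniform generalization lemma and no discretization of the radius. It also gives a sharper bound, whose excess noncoverage is of order $M^{-1/2}$ for $M$ sufficiently well sampled sources and a fixed margin.

## 1 Introduction

A robust stochastic program chooses a decision against every law in an uncertainty set $\mathcal U$:

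$$
\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal U}\ \mathbb E_{\xi\sim\mathbb P}\{f(\mathbf x,\xi)\}. \tag{1.1}
$$

Its value bounds the true expected cost of that decision whenever the target law belongs to $\mathcal U$. Han (n.d.) considers a target that has never been sampled, but is drawn from the same meta-distribution $\Psi$ as $M$ sampled sources. His MDSL model fits a Wasserstein ball to the empirical sources. Its reliability therefore rests on the following question.

**Problem 1.** *The center and radius of a ball are both fitted to $M$ imperfectly observed draws from $\Psi$, and the ball is then enlarged by a margin. Bound the probability that it misses a fresh draw.*

Han's Theorem 13 answers Problem 1. It is the main guarantee of that paper, and the decision-performance and asymptotic results there (Corollaries 14 and 15) are direct consequences of it. We reprove it in full.

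### Related Work

Three lines of work bear on Problem 1. They differ in how they handle the dependence of the fitted set on the data.

**Smoothing the indicator.** Margin theory replaces the indicator of an error by a Lipschitz ramp and controls the ramp's mean uniformly over a class (Koltchinskii and Panchenko, 2002). Li et al. (2026) introduced margin-enlarged uncertainty sets under a meta-distribution, using kernel embeddings. Han adopts their enlargement and carries out the ramp argument over all Wasserstein centers and radii. His is the only earlier proof of the theorem that we know.

**Counting violations on a net.** A margin also allows indicators to be compared directly on a finite net. Bartlett (1998) does this for classification. For Lipschitz chance constraints it is the method of Luedtke and Ahmed (2008), sharpened by Yan et al. (2022). These two papers are the closest in technique to ours, and the combination of a net, a binomial tail and a union bound comes from this tradition. Their nets cover the whole decision variable, which here would include the radius.

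**Calibrating a radius around a given center.** For a fixed center, coverage reduces to comparing an order statistic with a population quantile, as in the tolerance limits of Wilks (1941). Yang and Kuchibhotla (2021) allow a data-dependent choice among finitely many calibrated sets. Guo (2026) calibrates Wasserstein radii by sample splitting. We borrow the quantile comparison, although MDSL selects its center from a continuum and holds out no data.

### Contributions

1. **A proof by inclusion.** We show that the enlarged learned ball contains a fixed quantile ball. One source certifies the inclusion, and one count absorbs excluded sources, net error and within-source error together. The tools are classical. The contribution is this reduction, which removes the need for Han's uniform margin lemma.

2. **A sharper bound from the same argument.** Only centers need to be covered, and a source incurs no penalty when its error fits within the margin.

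**Structure.** Section 2 sets up the model. Section 3 proves the coverage theorem and its refinement, and Section 4 concludes. Appendix A proves the binomial inequality we use. It also gives a short proof of Han's duality theorem, which is independent of the coverage result.

**Notation.** We write $[M]=\{1,\dots,M\}$, $\#A$ for cardinality, and $\mathrm{Bin}(M,u)$ for a binomial variable. The symbol $\Pr$ refers to the training data. For a learned set $\mathcal U$, the number $\Psi(\mathcal U)$ is the conditional probability that it contains a fresh target.

## 2 Model and methodology

### 2.1 Wasserstein geometry and transport costs

Let $\Xi\subset\mathbb R^d$ be compact with diameter $D>0$, and let $p\ge1$. The probability measures on $\Xi$ form a compact metric space $\mathcal P_p(\Xi)$ under the $p$-Wasserstein distance $\mathcal W_p$ (Villani, 2009). Put

$$
c(\mathbb P,\mathbb Q):=\mathcal W_p^p(\mathbb P,\mathbb Q),\qquad L_p:=pD^{p-1}.
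$$

All distances lie in $[0,D]$, where $x\mapsto x^p$ is $L_p$-Lipschitz. The triangle inequality therefore gives

$$
|c(\mathbb P,\mathbb Q)-c(\mathbb P,\mathbb Q')|\le L_p\,\mathcal W_p(\mathbb Q,\mathbb Q'), \tag{2.1}
$$

and by symmetry the same holds in the first argument.

### 2.2 Support learning under two-layer sampling

The sources $\mathbb P_1,\dots,\mathbb P_M$ are i.i.d. draws from a Borel law $\Psi$ on $\mathcal P_p(\Xi)$. Source $i$ is seen through the empirical measure $\widehat{\mathbb P}_i$ of $n_i$ observations. For $\nu\in(0,1]$, MDSL is the following analogue of support vector data description (Tax and Duin, 2004), in which $\rho$ is the $p$-th power of the radius:

$$
\min_{\mathbb Q\in\mathcal P_p(\Xi),\ \rho\ge0,\ \mathbf s\ge0}\ \rho+\frac1{M\nu}\sum_{i=1}^M s_i
\quad\text{s.t.}\quad c(\widehat{\mathbb P}_i,\mathbb Q)\le\rho+s_i,\quad i\in[M]. \tag{MDSL}
$$

Let $(\widehat{\mathbb Q},\widehat\rho)$ be a measurably chosen optimal pair. For $\gamma>0$, the enlarged ball is

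$$
\widehat{\mathcal U}_{\nu,\gamma}:=\{\mathbb P: c(\mathbb P,\widehat{\mathbb Q})\le\widehat\rho+\gamma\}.
$$

Call $i$ *excluded* if $c(\widehat{\mathbb P}_i,\widehat{\mathbb Q})>\widehat\rho$, and suppose $k$ indices are excluded. Raising $\widehat\rho$ by a small $h>0$ and lowering their $k$ slacks by $h$ preserves feasibility and changes the objective by $h(1-k/(M\nu))$. By optimality,

$$
\text{at most } M\nu \text{ indices are excluded.} \tag{2.2}
$$

This is the $\nu$-property of Schölkopf et al. (2001). Facts (2.1) and (2.2) also appear as Han's Lemmas 7 and 11.

## 3 Analysis of the learned uncertainty set

### 3.1 Out-of-distribution coverage

Let $N_{\mathcal T}(a)$ be the smallest size of an $a$-net of the compact space $\mathcal T=\mathcal P_p(\Xi)\times[0,D^p]$ under the metric $L_p\mathcal W_p(\mathbb Q,\mathbb Q')+|\rho-\rho'|$. Our only concentration tool is the binomial case of Hoeffding's (1963) inequality:

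$$
\Pr\{\mathrm{Bin}(M,u)\le M(u-t)\}\le e^{-2Mt^2},\qquad t>0. \tag{3.1}
$$

**Theorem 1** (Coverage under two-layer sampling; Han, Theorem 13). *Let $b_i(n_i,\delta)\ge0$ be deterministic numbers such that, for all $i\in[M]$ and $\delta\in(0,1)$, almost surely*

$$
\Pr\{\mathcal W_p(\widehat{\mathbb P}_i,\mathbb P_i)>b_i(n_i,\delta)\mid\mathbb P_1,\dots,\mathbb P_M\}\le\delta. \tag{3.2}
$$

*Take $a,\gamma>0$ and $\delta_M,\delta_n\in(0,1)$ with $\delta_M+\delta_n<1$, and write $b_i:=b_i(n_i,\delta_n/M)$. With probability at least $1-\delta_M-\delta_n$,*

$$
1-\Psi(\widehat{\mathcal U}_{\nu,\gamma})\le\min\left\{1,\ \nu+\frac{2a}{\gamma}+\sqrt{\frac{\log N_{\mathcal T}(a)+\log(1/\delta_M)}{2M}}+\frac{L_p}{M\gamma}\sum_{i=1}^M b_i\right\}. \tag{3.3}
$$

*If the ball is fitted to the true sources, then (3.3) holds without the last term, with probability at least $1-\delta_M$.*

*Proof.* Put $N=N_{\mathcal T}(a)$ and let $t$ be the square root in (3.3). The claimed bound is $\min\{1,q\}$, where

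$$
q:=t+\nu+\frac1M\sum_{i=1}^M\frac{2a+L_pb_i}{\gamma},
$$

so assume $q<1$.

*Fixed balls.* Let $\mathbb Q_1,\dots,\mathbb Q_N$ be the first components of an $a$-net of $\mathcal T$. Let $r_j$ be a $(1-q)$-quantile of $c(\cdot,\mathbb Q_j)$ under $\Psi$, meaning that

$$
\Psi\{c(\cdot,\mathbb Q_j)\le r_j\}\ge1-q,\qquad \Psi\{c(\cdot,\mathbb Q_j)\ge r_j\}\ge q.
$$

These objects do not depend on the data. Apply (3.1) for each $j$, noting that $e^{-2Mt^2}=\delta_M/N$, and apply (3.2) for each $i$. By a union bound, with probability at least $1-\delta_M-\delta_n$,

$$
\#\{i:c(\mathbb P_i,\mathbb Q_j)\ge r_j\}>M(q-t)\ \text{ for all } j,
\qquad
\mathcal W_p(\widehat{\mathbb P}_i,\mathbb P_i)\le b_i\ \text{ for all } i. \tag{3.4}
$$

*One witness.* On this event, choose $j$ with $L_p\mathcal W_p(\widehat{\mathbb Q},\mathbb Q_j)\le a$. At most $M\nu$ indices are excluded, by (2.2). At most $\sum_i(2a+L_pb_i)/\gamma$ indices have $2a+L_pb_i>\gamma$, since each contributes more than one to that sum. These two bounds add up to $M(q-t)$. Hence some index $i$ counted in (3.4) is of neither kind:

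$$
c(\mathbb P_i,\mathbb Q_j)\ge r_j,\qquad c(\widehat{\mathbb P}_i,\widehat{\mathbb Q})\le\widehat\rho,\qquad 2a+L_pb_i\le\gamma.
$$

By (2.1), every $\mathbb P$ with $c(\mathbb P,\mathbb Q_j)\le r_j$ now satisfies

$$
c(\mathbb P,\widehat{\mathbb Q})\ \le\ r_j+a\ \le\ c(\mathbb P_i,\mathbb Q_j)+a\ \le\ c(\widehat{\mathbb P}_i,\widehat{\mathbb Q})+2a+L_pb_i\ \le\ \widehat\rho+\gamma. \tag{3.5}
$$

Thus $\widehat{\mathcal U}_{\nu,\gamma}$ contains a ball of $\Psi$-mass at least $1-q$.

For known sources, take $\widehat{\mathbb P}_i=\mathbb P_i$ and $b_i=0$. The second half of (3.4) then always holds, so $\delta_n$ is not spent. $\square$

**Remark 1** (Comparison with the original proof). Both proofs use (2.1), (2.2), a net, and Hoeffding's inequality with a union bound. These account for $L_p$, $\nu$, $N_{\mathcal T}(a)$ and the square root in the statement. Han's proof has the following further steps:

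- introducing a ramp loss and placing it between two indicators;
- confining the optimal $\widehat\rho$ to $[0,D^p]$;
- proving a generalization bound for the ramp on all of $\mathcal T$ (his Lemma 12), by transferring both its population mean and its sample mean from the net;
- transferring the sample mean once more, from the true sources to the empirical ones.

The choice of quantiles, the count and the line (3.5) replace all four. No population mean is compared with a sample mean at a data-dependent parameter.

### 3.2 Sharper guarantees from the same witness

The proof ignored the radius components of the net, and it rounded a count upward in order to match (3.3). We now keep both savings. Let $N_0(a)\le N_{\mathcal T}(a)$ be the smallest size of an $a$-net of $\mathcal P_p(\Xi)$ under $L_p\mathcal W_p$.

**Proposition 2** (Binomial coverage bound). *In the setting of Theorem 1, put*

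$$
k:=\lfloor M\nu\rfloor+\#\{i:2a+L_pb_i>\gamma\}.
$$

*For every $q\in(0,1)$,*

$$
\Pr\{\Psi(\widehat{\mathcal U}_{\nu,\gamma})<1-q\}\le\delta_n+N_0(a)\Pr\{\mathrm{Bin}(M,q)\le k\}. \tag{3.6}
$$

*For known sources, the same holds with $b_i=0$ and $\delta_n=0$.*

*Proof.* Choose quantiles as before around a net of $N_0(a)$ centers. Each count in (3.4) is binomial with success probability at least $q$. So, outside an event of probability at most the right side of (3.6), every count exceeds $k$ and $\mathcal W_p(\widehat{\mathbb P}_i,\mathbb P_i)\le b_i$ for all $i$. At most $k$ indices are excluded or have $2a+L_pb_i>\gamma$. A witness therefore exists, and (3.5) applies. $\square$

**Corollary 3** (Root-$M$ rate at a fixed margin). *If also $L_p\max_i b_i\le\gamma/2$, then with probability at least $1-\delta_M-\delta_n$,*

$$
1-\Psi(\widehat{\mathcal U}_{\nu,\gamma})\le\nu+\sqrt{\frac{\log N_0(\gamma/4)+\log(1/\delta_M)}{2M}}. \tag{3.7}
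$$

*Proof.* Take $a=\gamma/4$, so that $k\le M\nu$, and let $q$ be the right side of (3.7). If $q\ge1$ there is nothing to prove. Otherwise apply (3.1) in (3.6). $\square$

For fixed $\gamma$ and $\delta_M$, the excess over $\nu$ in (3.7) is $O(M^{-1/2})$. No choice of $a$ achieves this in (3.3). The term $2a/\gamma$ would force $a\to0$, and then $N_{\mathcal T}(a)\ge D^p/(2a)\to\infty$.

## 4 Concluding remarks

The enlarged MDSL ball covers an unseen target because it contains a ball whose coverage was fixed in advance, and one enclosed, accurately observed source proves the inclusion. The optimization problem enters only through (2.2). The conclusions therefore hold simultaneously for all centers and radii that exclude at most $M\nu$ empirical sources. As in Han's theorem, the margin must be positive and chosen independently of the data. We make no claim about the unenlarged ball.

## References

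- Peter L. Bartlett. The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.
- Junjie Guo. Learning the center and radius of Wasserstein ambiguity sets for data-driven decision making. *arXiv:2608.18123*, 2026.
- Biao Han. Robust out-of-distribution stochastic optimization based on Wasserstein-metric meta-distribution support learning. Manuscript, n.d.
- Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- Vladimir Koltchinskii and Dmitry Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *The Annals of Statistics*, 30(1):1–50, 2002.
- Xianyu Li, Huan Xu, Xiaolin Huang, and Chao Shang. Robust out-of-distribution stochastic optimization. *arXiv:2604.20147*, 2026.
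- James Luedtke and Shabbir Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2):674–699, 2008.
- R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- Bernhard Schölkopf, John C. Platt, John Shawe-Taylor, Alex J. Smola, and Robert C. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 13(7):1443–1471, 2001.
- David M. J. Tax and Robert P. W. Duin. Support vector data description. *Machine Learning*, 54(1):45–66, 2004.
- Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.
- Samuel S. Wilks. Determination of sample sizes for setting tolerance limits. *The Annals of Mathematical Statistics*, 12(1):91–96, 1941.
- Shuhao Yan, Francesca Parise, and Eilyan Bitar. Data-driven approximations of chance constrained programs in nonstationary environments. *arXiv:2205.03748*, 2022.
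- Yachong Yang and Arun Kumar Kuchibhotla. Selection and aggregation of conformal prediction sets. *arXiv:2104.13871*, 2021.

## Appendix A Proofs

### A.1 Proof of the binomial inequality (3.1)

We include the standard argument for completeness. Let $\psi(\lambda)=\log(1-u+ue^{-\lambda})$ and $w=-\psi'\in[0,1]$. Then $\psi(0)=0$, $\psi'(0)=-u$ and $\psi''=w(1-w)\le1/4$, so $\psi(\lambda)\le-\lambda u+\lambda^2/8$. For $S\sim\mathrm{Bin}(M,u)$ and $\lambda=4t$, Markov's inequality applied to $e^{-\lambda S}$ gives

$$
\Pr\{S\le M(u-t)\}\le e^{M(\lambda(u-t)+\psi(\lambda))}\le e^{-2Mt^2}.\qquad\square
$$

### A.2 Proof of the learning dual

Han derives the dual of MDSL (his Theorem 4) from linear programming duality and Sion's minimax theorem, setting aside the case of zero optimal radius. The textbook separation argument for Lagrange multipliers (Rockafellar, 1970) gives it directly and includes that case. We claim no novelty for this method.

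**Proposition 4** (Barycenter dual; Han, Theorem 4). *Let $C=1/(M\nu)$ and $\mathcal A=\{\boldsymbol\alpha\in[0,C]^M:\sum_i\alpha_i=1\}$. For any sources $\mathbb P_i$ in place of $\widehat{\mathbb P}_i$, the value $v$ of (MDSL) satisfies*

$$
v=\max_{\boldsymbol\alpha\in\mathcal A}\ \min_{\mathbb Q\in\mathcal P_p(\Xi)}\ \sum_{i=1}^M\alpha_i\,c(\mathbb P_i,\mathbb Q).
$$

*Proof.* Write $\mathbf c(\mathbb Q)=(c(\mathbb P_i,\mathbb Q))_{i\in[M]}$. The inner minimum exists by compactness and (2.1), and $\mathcal A$ is nonempty because $MC\ge1$. For $\boldsymbol\alpha\in\mathcal A$ and any feasible triple, $\boldsymbol\alpha^\top\mathbf c(\mathbb Q)\le\rho+C\sum_is_i$. So every dual value lies in $[0,v]$, which settles the case $v=0$.

For $v>0$, consider

$$
K=\Big\{\mathbf z\in\mathbb R^M:\ \mathbf z\ge\mathbf c(\mathbb Q)-\rho\mathbf 1-\mathbf s\ \text{ for some }\mathbb Q,\ \rho\ge0,\ \mathbf s\ge0\text{ with }\rho+C\sum_is_i<v\Big\}.
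$$

Mixing couplings shows that each $c(\mathbb P_i,\cdot)$ is convex. Hence $K$ is a nonempty convex set, and it omits $\mathbf 0$ by the definition of $v$. Separation in $\mathbb R^M$ gives $\boldsymbol\alpha\ne\mathbf 0$ with $\boldsymbol\alpha^\top\mathbf z\ge0$ on $K$. Since $K$ is upward closed, $\boldsymbol\alpha\ge0$.

Scale $\boldsymbol\alpha$ so that $\max\{\sum_i\alpha_i,\ \max_i\alpha_i/C\}=1$. For every $\mathbb Q$, and all $\rho,\mathbf s\ge0$ with $\rho+C\sum_is_i<v$,

$$
\boldsymbol\alpha^\top\mathbf c(\mathbb Q)\ge\rho\sum_i\alpha_i+\boldsymbol\alpha^\top\mathbf s .
$$

By the scaling, the supremum of the right side is $v$. Finally, increase coordinates of $\boldsymbol\alpha$ within $[0,C]$ until they sum to one. As $\mathbf c\ge0$, the resulting point of $\mathcal A$ still satisfies $\boldsymbol\alpha^\top\mathbf c(\mathbb Q)\ge v$ for all $\mathbb Q$. $\square$
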